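# Lower tails of Kolmogorov–Smirnov statistics for stationary φ-mixing processes

Claude

*Autonomous unpublished manuscript*

*We study the probability that the Kolmogorov–Smirnov statistic $D_n$ is small, for stationary φ-mixing $p$-vectors with continuous marginals and $\sum\phi_n^{1/2}<\infty$. For $p=1$, let $\tau$ be the expected number of integers $k$ with $X_k=X_0$. The logarithm of the limiting distribution function of $D_n$ is asymptotic to $-\pi^2\tau/(8\lambda^2)$ as $\lambda\to0$ if and only if the untied pairs $(X_0,X_k)$ satisfy a non-collision condition, which holds whenever they have densities. Under that condition, any smaller constant gives a finite-sample exponential bound for $\lambda\ge Cn^{-1/2}$, and $\liminf(\log\log n)^{1/2}D_n=\pi(\tau/8)^{1/2}$ a.s. Without it, the lower limit is a strictly smaller positive constant. A law of Chung's type is obtained for every $p$. When the bivariate conditional expectation operators are compact, its norming is that of an independent sample.*

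*AMS subject classifications.* 60F15, 60G15, 62G30.

*Key words and phrases.* Empirical processes, φ-mixing, small deviations, Gaussian correlation inequality, Chung–Mogul'skii law, ties.

## 1. Introduction

Let $\{X_i,-\infty<i<\infty\}$ be a stationary sequence of $p$-vectors with continuous marginal distribution functions, and let $\mathcal F_i=\sigma(X_j,j\le i)$. Suppose that
$$|P(B\mid\mathcal F_0)-P(B)|\le\phi_n\ \text{ a.s.},\qquad B\in\sigma(X_j,j\ge n),\tag{1.1}$$
where $\phi_0=1$ and $\phi_n$ is nonincreasing. **Throughout the paper we assume**
$$\textstyle\sum_n\phi_n^{1/2}<\infty.\tag{1.2}$$
This implies $\sum n\phi_n<\infty$. Applying the marginal distribution functions to the coordinates of $X_i$ gives $Y_i\in[0,1]^p$ with uniform marginals. Write $G$ for its law and for its distribution function. With $\|\cdot\|$ the supremum norm, put
$$S_n(t)=\sum_{i=1}^n[1\{Y_i\le t\}-G(t)],\qquad W_n=n^{-1/2}S_n,\qquad D_n=\|W_n\|.$$
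Define an operator $\Gamma$ on $L^2(G)$ by
$$\langle\Gamma f,g\rangle=\sum_{k=-\infty}^{\infty}\operatorname{Cov}(f(Y_0),g(Y_k)).\tag{1.3}$$
Correlations at lag $k\ge1$ are at most $2\phi_k^{1/2}$ [Billingsley (1968), Section 20]. Hence $0\le\Gamma\le\Lambda I$, where $\Lambda=1+4\sum_{k\ge1}\phi_k^{1/2}$. Let $W$ be the continuous centered Gaussian process with covariance $\langle\Gamma1_{[0,s]},1_{[0,t]}\rangle$, and let
$$\psi(\varepsilon)=-\log P\{\|W\|\le\varepsilon\}.$$
The corresponding objects for an independent sample from $G$ are denoted by $\Gamma_0$, $W^0$ and $\psi_0$.

Sen (1974) proved that $W_n$ converges weakly to $W$ when $\sum n\phi_n^{1/2}<\infty$. As a substitute for the exponential inequality of Kiefer (1961), he also gave polynomial bounds for $P\{D_n>\lambda\}$. Exponential bounds for dependent samples came later; see Samson (2000) and Kontorovich and Weiss (2014). The upper tail of $\|W\|$ is governed by $\sup_tEW^2(t)$, which involves all the bivariate laws. We ask about the other tail: *how closely can a mixing sample fit its distribution, and which features of the dependence decide this?*

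For independent variables and $p=1$, Kolmogorov's formula and the theorem of Mogul'skii (1979) give
$$\varepsilon^2\psi_0(\varepsilon)\to\pi^2/8,\qquad \liminf_n(\log\log n)^{1/2}D_n=\pi/8^{1/2}\ \text{ a.s.}\tag{1.4}$$
For dependent variables, Chicheportiche and Bouchaud (2011) approximate the law of $\|W\|$, and note that their approximation is not expected to work for small values. The strong approximations of Berkes and Philipp (1977) and Dedecker, Merlevède and Rio (2013) transfer iterated logarithm problems to a Gaussian process, but do not determine $\psi$. We know of no earlier determination of the constants in (1.4) for general mixing sequences.

The answer for $p=1$ involves the number
$$\tau=\sum_{k=-\infty}^{\infty}P\{X_k=X_0\},\qquad 1\le\tau<\infty.$$
Let $\nu_k$ be the law of $(Y_0,Y_k)$ restricted to the complement of the diagonal, and let $I_i=((i-1)/d,i/d]$. The non-collision condition is
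$$\lim_{d\to\infty}d\sum_{i,j=1}^d\nu_k(I_i\times I_j)^2=0\qquad\text{for every }k\ge1.\tag{C}$$
It says that two independent copies of $(Y_0,Y_k)$ are untied and fall in the same square with probability $o(1/d)$.

In Section 2 we show that $\varepsilon^2\psi(\varepsilon)\to\pi^2\tau/8$ if and only if (C) holds. In particular, the classical constant survives arbitrarily strong serial correlation, subject to (1.2), provided that the pairs have densities. For general $p$, we show that $\|W\|$ and $\|W^0\|$ have asymptotically equal lower quantiles under a compactness condition. Section 3 gives the counterpart of Kiefer's inequality for the lower tail of $D_n$. The laws of the iterated logarithm are in the last section.

## 2. Small deviations of the limiting process

We use the following facts about a centered Gaussian element $X$. Apart from (ii), they may be found in Li and Shao (2001). Call a bounded function $f\ge0$ *unimodal* if it is even and has closed convex upper level sets.

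(i) *Anderson's inequality.* For unimodal $f$ and fixed $u$, $Ef(X+u)\le Ef(X)$. Hence increasing the covariance of $X$ cannot increase $Ef(X)$.

(ii) *The correlation inequality* [Royen (2014)]. For unimodal $f$ and $g$, $Ef(X)g(X)\ge Ef(X)\,Eg(X)$.

(iii) *Concentration.* A $1$-Lipschitz function of a standard normal vector exceeds its mean by $y$ with probability at most $e^{-y^2/2}$.

(iv) *Log-concavity.* The function $\psi$ is convex.

(v) *Talagrand's entropy bound.* If the covering numbers of the index set in the $L^2$ metric are $O(\varepsilon^{-a})$, then $-\log P\{\sup|X_s-X_t|\le\varepsilon\}=O(\varepsilon^{-a})$.

Also, Brownian motion $w$ on $[0,1]$ satisfies
$$\tfrac12e^{-\pi^2/(8y^2)}\le P\{\|w\|\le y\}\le2e^{-\pi^2/(8y^2)},\qquad y>0.\tag{2.1}$$
A path whose range is at most $2y$ stays within $(1+\delta)y$ of one of $O(1/\delta)$ fixed constants. Thus (i) gives
$$P\{\max w-\min w\le2y\}\le C_\delta\exp\{-\pi^2/(8(1+\delta)^2y^2)\}.\tag{2.2}$$
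The letters $c$ and $C$ denote positive constants which may change from line to line.

**THEOREM 2.1.** *Let $p=1$, and put $\kappa=\liminf_{\varepsilon\to0}\varepsilon^2\psi(\varepsilon)$. Under (1.1) and (1.2),*
$$0<\kappa\le\limsup_{\varepsilon\to0}\varepsilon^2\psi(\varepsilon)\le\pi^2\tau/8.$$
*Moreover, $\kappa=\pi^2\tau/8$ if and only if (C) holds.*

The expression in (C) is the $\nu_k$-integral of $d\,\nu_k(\text{the square containing }z)$, and this integrand is at most $1$. So (C) holds when each $\nu_k$ has a density. More generally, it holds when no $\nu_k$ charges a set of finite one-dimensional Hausdorff measure, since the integrand then tends to zero $\nu_k$-a.e. [Mattila (1995), Theorem 6.9]. It fails if some $\nu_k$ charges a rectifiable curve, because such a curve meets only $O(d)$ squares. Here are three examples.

* If $X_i=\max(U_i,U_{i+1})$ with independent uniform $U_i$, then (C) holds and $\tau=5/3$.
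* For a stationary, uniformly ergodic Metropolis–Hastings chain on the line with target and proposal densities, (C) holds. If $r(x)$ is the rejection probability, then $\tau=E[(1+r(X_0))/(1-r(X_0))]$.
* Let $Y_{i+1}$ be a fixed irrational rotation of $Y_i$ with probability $\frac12$, and a fresh uniform variable otherwise. Then $\tau=1$, but (C) fails, so $\kappa<\pi^2/8$.

We begin the proof by separating the ties from the rest of the covariance. Let $\mu$ be Lebesgue measure on the unit square. By (1.1), the first marginal of the variation measure $|\mathcal L(Y_0,Y_k)-\mu|$ is at most $2\phi_k\,dt$. Consequently (1.3) is represented by the finite signed measure
$$\gamma=\Theta+R,\qquad R=-\mu+\sum_{k\ge1}[(\nu_k-\mu)+(\nu_k-\mu)^T].\tag{2.3}$$
Here $T$ denotes transposition, $|R|$ gives no mass to the diagonal, and $\Theta$ is the measure $\theta(t)\,dt$ placed on the diagonal, where
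$$\theta(t)=1+2\sum_{k\ge1}P\{Y_k=Y_0\mid Y_0=t\}.$$
Note that $1\le\theta\le\Lambda$ and $\int\theta=\tau$.

For a signed measure $\nu$, let $[\nu]$ be the $d\times d$ matrix with entries $d\,\nu(I_i\times I_j)$. Put $Q_d(\nu)=d^{-1/2}\|[\nu]\|_{HS}$, using the Hilbert–Schmidt norm. Then $Q_d$ is a seminorm, $Q_d(\mu)=d^{-1/2}$, and $Q_d(\nu_k-\mu)\le2\phi_k$. Therefore
$$\Big|Q_d(R)-Q_d\Big(\sum_{k\le K}(\nu_k+\nu_k^T)\Big)\Big|\le(2K+1)d^{-1/2}+4\sum_{k>K}\phi_k.$$
As the $\nu_k$ are nonnegative, the second term on the left lies between $\max_{k\le K}Q_d(\nu_k)$ and $2\sum_{k\le K}Q_d(\nu_k)$. Hence
$$\text{(C)}\iff Q_d(R)\to0.\tag{2.4}$$

Let $x=(x_1,\dots,x_d)$, where $x_i=d^{1/2}[W(i/d)-W((i-1)/d)]$. Its covariance matrix is $A=[\gamma]$, and $0\le A\le\Lambda I$. The entries of $[R]$ are at most $\Lambda$ in absolute value.

For fixed $m$, group the cells $I_i$ into $J=\lceil d/m\rceil$ consecutive windows $\Delta_j=(t_{j-1},t_j]$ of $m$ cells each, the last being possibly shorter. Let $x^{(j)}$ be the corresponding blocks of $x$, and let $\theta_j$ be the average of $\theta$ over $\Delta_j$. As $d\to\infty$,
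$$\sum_j|R|(\Delta_j\times\Delta_j)\to0,\qquad\sum_j\int_{\Delta_j}|\theta-\theta_j|\to0,\qquad J^{-1}\sum_j\theta_j\to\tau.\tag{2.5}$$
In particular, $d^{-1}\operatorname{tr}A\to\tau$.

The next lemma is stated for smooth functions because it is used again in Section 3.

**LEMMA 2.2.** *There are $\kappa_1>0$, $M>0$ and, for all large $d$, smooth functions $V_d:\mathbb R^d\to[0,\infty)$ with the following properties.*

(a) *All partial derivatives of $V_d$ of orders one to four are bounded uniformly in $d$.*

(b) *$V_d(u)=0$ whenever $\max_i|u_1+\dots+u_i|\le M$.*

(c) *$E\exp\{-V_d(x)\}\le\exp(-\kappa_1d/M^2)$.*

*Under (C), $\kappa_1$ may be any positive number less than $\pi^2\tau/8$.*

PROOF. Put $b=1/(4\Lambda^{1/2})$. For large $d$,
$$E\sum|x_i|\ge(2/\pi)^{1/2}\Lambda^{-1/2}\operatorname{tr}A\ge2bd.$$
By (iii), $P\{\sum|x_i|\le bd\}\le\exp(-b^2d/(2\Lambda))$. Take $M=b/6$ and $V_d(u)=\sum v(u_i)$, where $v\ge0$ is smooth with bounded derivatives, vanishes on $[-2M,2M]$, and satisfies $v(y)\ge|y|-3M$. Then
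$$Ee^{-V_d(x)}\le e^{-b^2d/(2\Lambda)}+e^{-bd/2},$$
which proves the first assertion.

Now assume (C). Fix $\delta\in(0,1)$ and an integer $L$, and put $K=\pi^2\Lambda L/8$. For an integer $M$, let $m=LM^2$. For $z\in\mathbb R^m$, let $\rho(z)$ be the range of $0,z_1,z_1+z_2,\dots,z_1+\dots+z_m$. This is a norm. Let $v$ be the convolution of
$$(K/\delta M)\,(\rho-2M-\delta M)_+$$
with an even smooth probability density supported in $\{\rho\le\delta M\}$. Then $v$ is even and convex, and its derivatives of each positive order are bounded. It vanishes when $\rho\le2M$ and is at least $K$ when $\rho\ge2(1+\delta)M$. Define $V_d(u)=\sum_jv(u^{(j)})$, the sum being over the full windows. Then (a) and (b) hold.

Let $A'$ be the diagonal matrix with entry $\theta_j$ at each cell of $\Delta_j$, and let $x'\sim N(0,A')$. By (2.4) and (2.5), $\|A-A'\|_{HS}=o(d^{1/2})$. Write $A-A'=A_+-A_-$ for the decomposition into positive and negative parts. Then $\operatorname{tr}A_-=o(d)$.

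Let $z\sim N(0,A_-)$ be independent of $x$. The covariance of $x+z$ is $A'+A_+$, so (i) gives $Ee^{-V_d(x+z)}\le Ee^{-V_d(x')}$. The Hessian of $V_d$ has operator norm bounded uniformly in $d$, whence
$$E[V_d(x+z)\mid x]\le V_d(x)+C\operatorname{tr}A_-.$$
Jensen's inequality now yields
$$Ee^{-V_d(x)}\le e^{o(d)}Ee^{-V_d(x')}=e^{o(d)}\prod_jE\exp\{-v(\theta_j^{1/2}g)\},\tag{2.6}$$
where $g$ is standard normal in $\mathbb R^m$.

As $M\to\infty$, the distribution function of $\rho(g)/M$ converges uniformly to that of the range of Brownian motion on $[0,L]$. Fix $M$ so large that they differ by at most $e^{-K}$. By (2.2), the $j$th factor in (2.6) is at most
$$2e^{-K}+C_\delta e^{-\pi^2L\theta_j/(8(1+\delta)^4)}\le(2+C_\delta)e^{-\pi^2L\theta_j/(8(1+\delta)^4)}.$$
Since $J\sim d/(LM^2)$, it follows from (2.5) that
$$-\frac{M^2}{d}\log Ee^{-V_d(x)}\ge\frac{\pi^2\tau}{8(1+\delta)^4}-\frac{\log(2+C_\delta)}{L}-o(1).$$
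Choosing first $\delta$ small and then $L$ large proves (c). □

PROOF OF THEOREM 2.1. With $d=\lfloor M^2/\varepsilon^2\rfloor$, the event $\|W\|\le\varepsilon$ implies $V_d(x)=0$. So Lemma 2.2 shows that $\kappa>0$, and that $\kappa\ge\pi^2\tau/8$ under (C).

For the opposite inequalities, take any $M>0$, $\delta\in(0,1)$ and integer $m\ge M^2$, and put $\varepsilon=Md^{-1/2}$. Define
$$B_0=\{\max_j|W(t_j)|\le\delta\varepsilon\},\qquad B_j=\Big\{\sup_{t\in\Delta_j}|W(t)-W(t_{j-1})|\le(1-\delta)\varepsilon\Big\}.$$
By (ii),
$$P\{\|W\|\le\varepsilon\}\ge P(B_0)\,P(B_1\cap\dots\cap B_J).$$

By (i), replacing $W$ with $\Lambda^{1/2}w$ does not increase $P(B_0)$. From any point of $[-a,a]$, a centered normal step with standard deviation at most $s$, where $s\ge a$, ends in $[-a,a]$ with probability at least $a/(5s)$. Hence
$$-\log P(B_0)\le J\log\{5(\Lambda m)^{1/2}/(\delta M)\}.\tag{2.7}$$

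For a full window, consider the process
$$U_j(s)=(d/m)^{1/2}[W(t_{j-1}+sm/d)-W(t_{j-1})],\qquad0\le s\le1.$$
Then $B_j=\{\|U_j\|\le y\}$ with $y=(1-\delta)Mm^{-1/2}$. The covariance of $U_j$ differs from $\theta_j\min(s,s')$ by at most
$$e_j=(d/m)\Big[|R|(\Delta_j\times\Delta_j)+\int_{\Delta_j}|\theta-\theta_j|\Big],$$
and the average of the $e_j$ tends to zero by (2.5).

The covariances of the $U_j$ are dominated by that of $\Lambda^{1/2}w$. Thus their laws form a tight family in $C[0,1]$. A subsequence argument shows that $P(B_j)-P\{\theta_j^{1/2}\|w\|\le y\}$ is uniformly small when $e_j$ is small. Moreover, $P(B_j)\ge P\{\Lambda^{1/2}\|w\|\le y\}>0$ for all $j\geq1$, including the last. From (2.1) and (2.5) we conclude that
$$-\sum_{j=1}^J\log P(B_j)\le J\Big[\frac{\pi^2\tau m}{8(1-\delta)^2M^2}+\log2+o(1)\Big].\tag{2.8}$$

It remains to measure how much the dependence between windows helps. Put $f_j=\exp(-|x^{(j)}|^2/2)$, with the Euclidean norm. Let $\tilde P$ and $P_j$ be the probability measures whose densities are proportional to $\prod_if_i$ and to $f_j$, respectively. Under each of them, $W$ is centered Gaussian.

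Applying (ii) under $\tilde P$ gives $\tilde P(\bigcap B_j)\ge\prod\tilde P(B_j)$. Applying it under $P_j$, to $1_{B_j}$ and $\prod_{i\ne j}f_i$, gives $\tilde P(B_j)\ge P_j(B_j)$. On $B_j$, every coordinate of $x^{(j)}$ is at most $2M$ in absolute value. Therefore
$$P\Big(\bigcap_{j\ge1}B_j\Big)\ge E\prod_j1_{B_j}f_j\ge\frac{E\prod f_j}{\prod Ef_j}\prod_jE(1_{B_j}f_j)\ge e^{-2M^2d}\Big[\frac{\det(I+A^*)}{\det(I+A)}\Big]^{1/2}\prod_jP(B_j),\tag{2.9}$$
where $A^*$ is the block diagonal part of $A$.

The function $s\mapsto\log\det(I+A^*+s(A-A^*))$ has derivative zero at $s=0$. Its second derivative on $[0,1]$ is at most $-(1+\Lambda)^{-2}\|A-A^*\|_{HS}^2$. By (2.5), the entries of $[R]$ inside the diagonal blocks have sum of squares $o(d)$. Thus $\|A-A^*\|^2_{HS}=dQ_d(R)^2-o(d)$, and
$$\frac12\log\frac{\det(I+A^*)}{\det(I+A)}\ge\frac{dQ_d(R)^2}{4(1+\Lambda)^2}-o(d).\tag{2.10}$$

Combining (2.7)–(2.10), we obtain, as $d\to\infty$,
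$$\varepsilon^2\psi(\varepsilon)\le\frac{\pi^2\tau}{8(1-\delta)^2}+\frac{M^2}{m}\log\frac{10(\Lambda m)^{1/2}}{\delta M}+2M^4-\frac{M^2Q_d(R)^2}{4(1+\Lambda)^2}+o(1).\tag{2.11}$$
Discard the negative term, and let $d\to\infty$, $m\to\infty$, $\delta\to0$ and $M\to0$ in that order. Since $\psi$ is monotone, this proves $\limsup\varepsilon^2\psi(\varepsilon)\le\pi^2\tau/8$.

If (C) fails, then $q=\limsup Q_d(R)>0$ by (2.4). Take $M=q/(4(1+\Lambda))$ and let $d\to\infty$ along a sequence attaining $q$. Letting $m\to\infty$ and $\delta\to0$ in (2.11) gives
$$\kappa\le\frac{\pi^2\tau}{8}-\frac{q^4}{128(1+\Lambda)^4}<\frac{\pi^2\tau}8.\qquad\square$$

We now return to general $p$. Applying Theorem 2.1 to the first coordinate, and (v) to the bound $E[W(s)-W(t)]^2\le\Lambda\sum|s_i-t_i|$, we find that for small $\varepsilon$
$$c\varepsilon^{-2}\le\psi(\varepsilon)\le C\varepsilon^{-2p}.\tag{2.12}$$
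Convexity then gives, for small $\varepsilon$ and all $\delta\in(0,1)$,
$$\psi((1-\delta)\varepsilon)-\psi(\varepsilon)\ge\delta\varepsilon[\psi(\varepsilon)-\psi(1)]\ge c\delta/\varepsilon.\tag{2.13}$$
Both statements apply also to $\psi_0$.

Let $T_k$ be the operator $f\mapsto E[f(Y_k)\mid Y_0=\cdot\,]$ on $L^2(G)$. It is compact if, for instance, $(Y_0,Y_k)$ has a square integrable density with respect to $G\times G$. The next result needs no knowledge of the order of $\psi_0$. The idea of discarding a component whose small balls are relatively likely is familiar from Li (1999), and comparison principles for Hilbert norms appear in Nazarov (2009).

**THEOREM 2.3.** *Let $p\ge1$, and assume (1.1), (1.2) and that $T_k$ is compact for every $k\ge1$. Then, for each $\delta\in(0,1)$ and all sufficiently small $\varepsilon$,*
$$P\{\|W^0\|\le(1-\delta)\varepsilon\}\le P\{\|W\|\le\varepsilon\}\le P\{\|W^0\|\le(1+\delta)\varepsilon\}.$$

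PROOF. The operator $\Gamma_0$ is the projection onto the functions of mean zero, and
$$\Gamma-\Gamma_0=\sum_{k\ge1}[T_k\Gamma_0+(T_k\Gamma_0)^*].$$
The series converges in norm by (1.2), so its sum is compact. For $\eta\in(0,\frac14)$, the spectral theorem gives an operator $H\ge0$ of finite rank $r$ such that
$$\Gamma\le(1+\eta)\Gamma_0+H,\qquad(1-\eta)\Gamma_0\le\Gamma+H.$$
Let $Z$ be an independent centered Gaussian process with covariance $\langle H1_{[0,s]},1_{[0,t]}\rangle$. It is a combination of $r$ fixed continuous functions with independent normal coefficients, so $P\{\|Z\|\le\eta\varepsilon\}\ge c\varepsilon^r$ for small $\varepsilon$. By (i) and the triangle inequality,
$$P\{\|W\|\le\varepsilon\}\ge c\varepsilon^rP\{\|W^0\|\le(1-2\eta)\varepsilon\},$$
$$P\{\|W^0\|\le(1-\eta)^{-1/2}\varepsilon\}\ge c\varepsilon^rP\{\|W\|\le(1-\eta)\varepsilon\}.$$
By (2.13), the factor $c\varepsilon^r$ may be removed from each right side on reducing the radius there by a further $\eta\varepsilon$. Since $\eta$ is arbitrary, the theorem follows. □

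## 3. Lower tail probability inequalities for Kolmogorov–Smirnov statistics

The probabilities in question can be as small as $e^{-cn}$, so the usual additive error bounds are of no help. We use a multiplicative form of Lindeberg's replacement argument, together with the martingale decomposition of Gordin (1969). The constants in the following lemma do not depend on the dimension.

Let $\xi_i=h(Y_i)$ take values in a finite-dimensional normed space, with $|\xi_i|\le1$ and $E\xi_i=0$. Put $\Xi_n=\xi_1+\dots+\xi_n$, and let $Z$ be centered Gaussian with covariance $\sum_kE(\xi_0\otimes\xi_k)$.

**LEMMA 3.1.** *There are $\alpha_0>0$ and $C$, depending only on $\{\phi_n\}$, with the following property. Let $0<\alpha\le\alpha_0$, and let $F$ be a smooth positive function whose derivatives, as multilinear forms, satisfy $\|D^rF(u)\|\le\alpha^rF(u)$ for $1\le r\le4$. Then, for every $n$, almost surely,*
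$$\big|\log E[F(\Xi_n)\mid\mathcal F_0]-\log EF(n^{1/2}Z)\big|\le C(n\alpha^{7/3}+\alpha^{2/3}).\tag{3.1}$$

PROOF. By (1.1), $|E(\xi_k\mid\mathcal F_0)|\le2\phi_k$. Hence $g_i=\sum_{k\ge1}E(\xi_{i+k}\mid\mathcal F_i)$ is bounded, and $\Xi_i^*=\Xi_i+g_i-g_0$ is a martingale.

Let $H$ be a symmetric bilinear form of norm at most one. Then $|EH(Z,Z)|\le C$. We claim that, for all $q\ge1$,
$$\big|E[H(\Xi_q^*,\Xi_q^*)\mid\mathcal F_0]-qEH(Z,Z)\big|\le C.\tag{3.2}$$
Since $E(\Xi_q+g_q\mid\mathcal F_0)=g_0$, the conditional expectation in (3.2) equals
$$E[H(\Xi_q,\Xi_q)+2H(\Xi_q,g_q)\mid\mathcal F_0]+O(1).$$
For $1\le i\le j$,
$$|E[H(\xi_i,\xi_j)\mid\mathcal F_0]-EH(\xi_i,\xi_j)|\le4\min(\phi_i,\phi_{j-i}),$$
and the sum of these bounds is $O(\sum(k+1)\phi_k)$. Next, $|EH(\Xi_q,\Xi_q)-qEH(Z,Z)|\le4\sum k\phi_k$. Finally,
$$|E[H(\Xi_q,g_q)\mid\mathcal F_0]|\le2\sum_{i\le q}\sum_{k\ge1}\phi_{q+k-i}\le2\sum k\phi_k.$$
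This proves (3.2).

The functions $F_s(u)=EF(u+s^{1/2}Z)$ satisfy the same derivative bounds as $F$. In particular, $F_s(u+v)\le e^{\alpha|v|}F_s(u)$. They solve the heat equation
$$\partial_sF_s=\tfrac12E\,D^2F_s[Z,Z].$$
Using the bound on $EH(Z,Z)$ once and twice, we get $|\partial_sF_s|\le C\alpha^2F_s$ and $|\partial_s^2F_s|\le C\alpha^4F_s$.

Take $q=\lfloor\alpha^{-1/3}\rfloor$. Since $|\Xi_q^*|\le Cq$, Taylor's formula and (3.2) give
$$E[F_s(u+\Xi_q^*)\mid\mathcal F_0]=F_s(u)+q\,\partial_sF_s(u)+O(\alpha^2+q^3\alpha^3)F_s(u)=F_{s+q}(u)\,e^{O(\alpha^2)},$$
uniformly in $s$ and $u$. By stationarity, this may be iterated over $a=\lfloor n/q\rfloor$ blocks, yielding
$$E[F(\Xi_{aq}^*)\mid\mathcal F_0]=F_{aq}(0)\exp\{O(n\alpha^{7/3})\}.$$
Replacing $\Xi_{aq}^*$ by $\Xi_n$, and $F_{aq}$ by $F_n$, changes the logarithms by $O(q\alpha)=O(\alpha^{2/3})$. □

Note that if $\|D^rV\|\le K\beta^r$ for $1\le r\le4$, with $K\ge1$, then $F=e^{-V}$ satisfies the derivative bounds of the lemma with $\alpha=CK\beta$.

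**THEOREM 3.2.** *Assume (1.1) and (1.2). For every $p\ge1$, there are $c,C>0$, depending on the law of the sequence, such that*
$$P\{D_n\le\lambda\}\le C\exp(-c/\lambda^2),\qquad n\ge1,\ \lambda>0.\tag{3.3}$$
*If $p=1$ and (C) holds, then for every $\eta>0$ there is a constant $C_\eta$, also depending on that law, such that*
$$P\{D_n\le\lambda\}\le C_\eta\exp\Big\{-\Big(\frac{\pi^2\tau}{8}-\eta\Big)\lambda^{-2}\Big\},\qquad n\ge1,\ \lambda\ge C_\eta n^{-1/2}.\tag{3.4}$$

PROOF. By passing to the first coordinate, we may suppose that $p=1$. Take $\kappa_1$, $M$ and $V_d$ from Lemma 2.2, and let $d=\lfloor M^2/\lambda^2\rfloor$. Bounded values of $d$ are covered by enlarging the constant in front, so let $d$ be large.

Equip $\mathbb R^d$ with the $\ell^1$ norm, and put
$$h(y)=\tfrac12\big(1\{y\in I_i\}-1/d\big)_{i\le d},\qquad F(u)=\exp\{-V_d(2(d/n)^{1/2}u)\}.$$
Then $D_n\le\lambda$ implies $F(\Xi_n)=1$, and $EF(n^{1/2}Z)=Ee^{-V_d(x)}$. By Lemma 2.2(a), we may take $\alpha=C(d/n)^{1/2}$. If $\lambda n^{1/2}\ge k_0$ and $k_0$ is large, Lemma 3.1 gives
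$$P\{D_n\le\lambda\}\le\exp\{-\kappa_1d/M^2+Ck_0^{-1/3}d+C\},$$
where $C$ does not depend on $k_0$. A sufficiently large choice of $k_0$ proves (3.4), and also proves (3.3) for $\lambda n^{1/2}\ge k_0$.

Since $W_n$ has a jump of size at least $n^{-1/2}$, we have $D_n\ge\frac12n^{-1/2}$ a.s. For $\frac12\le\lambda n^{1/2}<k_0$, (3.3) follows by monotonicity on replacing $c$ with $c/(4k_0^2)$. □

In a narrower range of $\lambda$, the relative error of the Gaussian approximation tends to zero.

**THEOREM 3.3.** *Under (1.1) and (1.2), for every $p\ge1$, there is a nonrandom sequence $e_n\to0$ such that, almost surely,*
$$\left|\frac{P\{D_n\le\lambda\mid\mathcal F_0\}}{P\{\|W\|\le\lambda\}}-1\right|\le e_n\qquad\text{for all }\lambda\ge n^{-1/(100p)}.\tag{3.5}$$

PROOF. Let $\|\cdot\|_n$ be the maximum norm over the grid $\{0,1/n,\dots,1\}^p$. By the monotonicity of distribution functions,
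$$\|S_i\|_n\le\|S_i\|\le\|S_i\|_n+p,\qquad i\le n.\tag{3.6}$$
The largest increment of $W$ over distances at most $1/n$ has mean $O((n^{-1}\log n)^{1/2})$, by Dudley's entropy bound. Each such increment has variance $O(1/n)$. So (iii) gives
$$P\{\|W\|>\|W\|_n+n^{-1/4}\}\le C\exp(-cn^{1/2}).\tag{3.7}$$

We apply Lemma 3.1 with the norm $\|\cdot\|_n$ and $h(y)=1\{y\le\cdot\}-G(\cdot)$. As in Chernozhukov, Chetverikov and Kato (2013), we smooth the maximum by
$$\sigma(u)=\beta^{-1}\log\sum_t\big(e^{\beta u(t)}+e^{-\beta u(t)}\big),\qquad\beta=\zeta^{-1}\log(2(n+1)^p),\tag{3.8}$$
the sum being over the grid. Then $\|u\|_n\le\sigma(u)\le\|u\|_n+\zeta$, and $\|D^r\sigma\|\le C\beta^{r-1}$ for $1\le r\le4$.

Take $\zeta=n^{-1/30}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a real number $y$, put
$$F(u)=\exp\big\{-\zeta^{-1}\chi\big((\sigma(n^{-1/2}u)-y)/\zeta\big)\big\}.$$
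We may take $\alpha=C\zeta^{-1}\beta n^{-1/2}$. The right side of (3.1) is then $O(n^{-1/90}\log^{7/3}n)$, uniformly in $y$.

We have $F\le1$ everywhere, $F=1$ when $\|n^{-1/2}u\|_n\le y-\zeta$, and $F=e^{-1/\zeta}$ when $\|n^{-1/2}u\|_n\ge y+\zeta$. Choose $y=\lambda-2\zeta$ and $y=\lambda+\zeta$ in turn. With (3.6) and (3.7), this gives
$$(1-o(1))e^{-\psi(\lambda-3\zeta)}-e^{-1/\zeta}\le P\{D_n\le\lambda\mid\mathcal F_0\}\le(1+o(1))\big[e^{-\psi(\lambda+3\zeta)}+2e^{-1/\zeta}\big].$$
For $\lambda\ge n^{-1/(100p)}$, (2.12) gives $\psi(\lambda/2)\le Cn^{1/50}$. Hence $e^{-1/\zeta}=o(e^{-\psi(\lambda)})$. By convexity, for large $n$,
$$\psi(\lambda-3\zeta)-\psi(\lambda+3\zeta)\le24\,\zeta\,\psi(\lambda/2)/\lambda\le Cn^{-1/30+3/100}\to0.$$
All these estimates are uniform in $\lambda$, and (3.5) follows. □

For $p=1$, Theorems 2.1 and 3.3 show that the constant $\pi^2\tau/8$ in (3.4) cannot be increased, and that (3.4) holds for every $\eta>0$ *only if* (C) holds. Under (C), they give
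$$\lambda_n^2\log P\{D_n\le\lambda_n\}\to-\pi^2\tau/8\qquad\text{when }n^{-1/100}\le\lambda_n\to0.$$
We have not tried to optimize the exponent $1/100$. For smaller $\lambda_n$, only the upper bounds of Theorem 3.2 are asserted.

## 4. Laws of the iterated logarithm

Write $\ell_n=\log\log n$. For $n\ge3$, define $a_n$ and $a_n^0$ by
$$\psi(a_n)=\psi_0(a_n^0)=\ell_n.$$
Thus $a_n$ is the $(1/\log n)$-quantile of $\|W\|$. It decreases with $n$, and by (2.12), for large $n$,
$$c\ell_n^{-1/2}\le a_n\le C\ell_n^{-1/(2p)}.\tag{4.1}$$

**THEOREM 4.1.** *Under (1.1) and (1.2), the following hold almost surely.*

(a) *For every $p\ge1$, $\liminf_nD_n/a_n=1$.*

(b) *If every $T_k$, $k\ge1$, is compact, then $\liminf_nD_n/a_n^0=1$.*

(c) *For $p=1$,*
$$\liminf_{n\to\infty}(\log\log n)^{1/2}D_n=\kappa^{1/2}.$$
*This positive constant equals $\pi(\tau/8)^{1/2}$ if (C) holds, and is strictly smaller otherwise.*

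PROOF. We first need a maximal inequality. Take $\zeta=1$ in (3.8), and apply Lemma 3.1 to $F(u)=\exp\sigma(n^{-1/2}u)$, with $\alpha=Cn^{-1/2}\log n$. Since $Ee^{\|W\|}<\infty$, we obtain $\sup_nE\exp\|W_n\|_n<\infty$. Doob's inequality for the submartingale $\exp(n^{-1/2}\|\Xi_i^*\|_n)$, together with (3.6), gives
$$P\Big\{\max_{i\le n}\|S_i\|>yn^{1/2}\Big\}\le Ce^{-y},\qquad n\ge1,\ y>0.\tag{4.2}$$

Fix $\delta\in(0,\frac13)$. For large $j$, let $n_j=\lfloor\exp(j/(\log j)^6)\rfloor$. Then
$$\ell_{n_j}=\log j-6\log\log j+o(1),\qquad n_{j+1}/n_j-1\sim(\log j)^{-6}.$$
By Theorem 3.3, (2.13) and (4.1),
$$P\{D_{n_j}\le(1-\delta)a_{n_j}\}\le2\exp\{-\ell_{n_j}-c\delta\ell_{n_j}^{1/(2p)}\}=O(j^{-1}(\log j)^{-2}).$$
By (4.1) and (4.2),
$$P\Big\{\max_{n_j\le n\le n_{j+1}}\|S_n-S_{n_j}\|>\delta a_{n_j}n_j^{1/2}\Big\}\le C\exp\{-c\delta(\log j)^{5/2}\}.$$
Both bounds are summable. The Borel–Cantelli lemma and the monotonicity of $a_n$ give $D_n\ge(1-3\delta)a_n$ for all large $n$, a.s. Hence $\liminf D_n/a_n\ge1$.

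For the other direction, we show that, as $N\to\infty$,
$$P\{D_n\le(1+2\delta)a_N\text{ for some }n\in[N^{1/2},N]\}\to1.\tag{4.3}$$
Write $\ell=\ell_N$, and put
$$r=\lceil\ell^6\rceil,\qquad J=\lfloor\log N/(4\log r)\rfloor,\qquad m_j=\lceil N^{1/2}\rceil r^j\quad(0\le j\le J).$$
For large $N$, we have $m_J\le N$ and $ce^\ell/\log\ell\le J\le e^\ell$. Consider the events
$$E_j=\{\|S_{m_j}-S_{m_{j-1}}\|\le(1+\delta)a_N(m_j-m_{j-1})^{1/2}\},\qquad1\le j\le J.$$
By stationarity, Theorem 3.3, (2.13) and (4.1),
$$P(E_j\mid\mathcal F_{m_{j-1}})\ge\tfrac12\exp\{-\ell+c\delta\ell^{1/(2p)}\}.$$
The product of $J$ and this lower bound tends to infinity. So some $E_j$ occurs with probability tending to one. By (4.2),
$$P\{\|S_{m_{j-1}}\|>\delta a_Nm_j^{1/2}\text{ for some }j\le J\}\le Ce^\ell\exp(-c\delta\ell^{5/2})\to0.$$
The triangle inequality now proves (4.3).

Along any prescribed sequence $N\to\infty$, the event in (4.3) therefore occurs infinitely often, a.s. Since $a_N\le a_n$ for $n\le N$, part (a) follows. Theorem 2.3 gives $a_n/a_n^0\to1$ under the hypothesis of (b), which proves that part.

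Finally, let $p=1$. We have $\ell_Na_N^2=a_N^2\psi(a_N)$ and $\ell_{N+1}/\ell_N\to1$. As $\psi$ is monotone, $\liminf\ell_Na_N^2=\kappa$. Part (a) gives $\liminf\ell_n^{1/2}D_n\ge\kappa^{1/2}$. For the reverse inequality, apply (4.3) along a sequence on which $\ell_Na_N^2\to\kappa$, and use $\ell_n\le\ell_N$. The last assertion of (c) is Theorem 2.1. □

## References

[1] BERKES, I. and PHILIPP, W. (1977). An almost sure invariance principle for the empirical distribution function of mixing random variables. *Z. Wahrsch. Verw. Gebiete* **41** 115–137.

[2] BILLINGSLEY, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

[3] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

[4] CHICHEPORTICHE, R. and BOUCHAUD, J.-P. (2011). Goodness-of-fit tests with dependent observations. *J. Stat. Mech.* P09003.

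[5] DEDECKER, J., MERLEVÈDE, F. and RIO, E. (2013). Strong approximation results for the empirical process of stationary sequences. *Ann. Probab.* **41** 3658–3696.

[6] GORDIN, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* **10** 1174–1176.

[7] KIEFER, J. (1961). On large deviations of the empiric D.F. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.* **11** 649–660.

[8] KONTOROVICH, A. and WEISS, R. (2014). Uniform Chernoff and Dvoretzky–Kiefer–Wolfowitz-type inequalities for Markov chains and related processes. *J. Appl. Probab.* **51** 1100–1113.

[9] LI, W. V. (1999). A Gaussian correlation inequality and its applications to small ball probabilities. *Electron. Comm. Probab.* **4** 111–118.

[10] LI, W. V. and SHAO, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* **19** 533–597. North-Holland, Amsterdam.

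[11] MATTILA, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge Univ. Press.

[12] MOGUL'SKII, A. A. (1979). On the law of the iterated logarithm in Chung's form for functional spaces. *Theory Probab. Appl.* **24** 405–413.

[13] NAZAROV, A. I. (2009). Log-level comparison principle for small ball probabilities. *Statist. Probab. Lett.* **79** 481–486.

[14] ROYEN, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48** 139–145.

[15] SAMSON, P.-M. (2000). Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.* **28** 416–461.

[16] SEN, P. K. (1974). Weak convergence of multidimensional empirical processes for stationary φ-mixing processes. *Ann. Probab.* **2** 147–154.
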